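# When Can Conservative Updating Be Learned from Incomplete Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

Given an incomplete observation, conservative updating reports the range of the true model's predictions over all completions. This paper asks whether equally reliable and informative predictions can be learned when the true model is not given. The complete data are independent and identically distributed, with regression function in a known family. An unknown process replaces the attributes by arbitrary sets containing them. It acts independently on each unit and does not look at the class, but it may change at every unit.

If each attribute value is left complete with probability at least $\rho>0$, learning is possible exactly when it is possible from complete data. For VC dimension or pseudo-dimension $d$, a computationally inefficient rule tuned to $\rho$ has average loss $O(\sqrt{d/(\rho n)}\log n)$ over $n$ units. For $\rho\le1/2$, this is optimal in the worst case up to the logarithm.

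For $\rho=0$, the paper classifies all families of deterministic binary classifiers. The learnable ones are those of finite star number if the process is identically distributed, and only the finite ones if it need not be. In the latter case there is a family of VC dimension at most six on which no classifier can guarantee to beat a coin, even though every observation determines the class.

**Keywords.** Incomplete data, conservative updating, imprecise probability, credal classification, minimax rates, sequential prediction.

## 1 Introduction

Imagine that records reach you one at a time. For each of them you see a set of possible attribute values, you predict the class, and then you are told the class. The population behind the records is stable, but the people who decide what gets recorded keep changing their habits. Can you learn to predict as well as somebody who knows the population and shares your ignorance of those habits?

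What that person should do is known. The conservative updating rule of de Cooman and Zaffalon [6] considers every completion of the record and reports the range of the resulting expectations. Zaffalon [17] extended it to statistical inference by also completing the learning set in every way (see also [5, 18]). He argued that an *incompleteness process* (IP) can reasonably be taken to be independently distributed (ID), but seldom independently and identically distributed (IID). He showed by example that a change of IP can ruin a classifier that had tested perfectly, and he left open whether conservative methods give strong enough conclusions in applications.

This paper studies a precise form of the question of strength. We require an interval that contains the expectation given the hidden attributes, and that lies within the interval of conservative updating under the true model. Both requirements should hold on average, up to a vanishing error. We assume that the family of models contains the truth, and that the IP does not depend on the class given the attributes. Let $\rho$ be a lower bound on the probability that an attribute value is left complete. The necessary and sufficient conditions for learning turn out to be the following.

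| | IID process | ID process |
|---|---|---|
| $\rho>0$, any family | finite fat-shattering dimensions | finite fat-shattering dimensions |
| $\rho=0$, deterministic binary family | finite star number | finite family |

Section 2 states the framework. Section 3 derives the main result, a rule that needs no more than complete-data learnability when $\rho>0$, however the IP changes. Section 4 gives a nearly matching lower bound, and Section 5 completes the table. Section 6 shows that, when $\rho=0$, the failure observed in [17] can persist under continual retraining.

Several lines of work are close to this one. Michael [14] studies learning under an arbitrary but fixed masking process. For deterministic classes, our two requirements are those of Kosoy's ambiguous online learning [12], whose guarantees concern arbitrary sequences and need finite Littlestone dimension. Our table shows that guarantees for arbitrary sequences of sets are impossible for every infinite deterministic family.

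Square-root rates in the VC dimension are known for abstention on adversarial test examples [8] and under oblivious adversarial injections [4], the latter following [7, 16]. Montasser [15] allows noisy labels under bracketing conditions. In those problems the hypotheses are binary and the learner sees the point to be classified. Here that point is hidden in a set, and the bounds to be matched can have infinite VC dimension, as functions of the set, even when the family has dimension one. Techniques borrowed from these works are credited where they are used.

## 2 Predictive Inference in a Sequential Setting

### 2.1 Sets and Variables

Let $\mathcal X$ be a set of attribute values and $\mathcal C$ a finite set of classes. As in [17], we want to predict a function $g$ of the class, here normalized so that $\min g=0$ and $\max g=1$. All distributions are discrete, so no question of measurability arises.

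Unit $t=1,\dots,n$ has ideal variables $(X_t,C_t)$ and an actual observation $O_t\subseteq\mathcal X$. It is a *complete case* if $O_t=\{X_t\}$. Put $Y_t:=g(C_t)$.

A *family* is a non-empty set $F$ of functions from $\mathcal X$ to $[0,1]$. It is *deterministic* if they all take values in $\{0,1\}$. Conservative updating with $f\in F$ assigns to an observation $o$ the bounds
$$\underline f(o):=\inf_{x\in o}f(x),\qquad \overline f(o):=\sup_{x\in o}f(x).$$

### 2.2 Assumptions

A *source* consists of a mass function $p(x,c)$ and some $f^*\in F$ such that $E(Y_t\mid X_t)=f^*(X_t)$. We write $\mu$ for the law of $X_t$, and $\mu(h)$ for the expectation of $h(X_t)$. We assume that
$$p(x_1,c_1,o_1,\dots,x_n,c_n,o_n)=\prod_{t=1}^n p(x_t,c_t)\,p_t(o_t\mid x_t),\tag{1}$$
$$p_t(o\mid x)=0\quad\text{if }x\notin o,\tag{2}$$
$$p_t(\{x\}\mid x)\ge\rho\quad\text{for all }x.\tag{3}$$
Any such sequence $(p_t)$ is an ID process. It is IID if $p_t$ does not depend on $t$. Assumption (3) is void when $\rho=0$.

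### 2.3 The Goal

A *rule* sees $(O_i,C_i)_{i<t}$ and $O_t$, and returns an interval $[a_t,b_t]\subseteq[0,1]$. It may depend on $F$, $n$ and $\rho$. Ideally,
$$\underline f^*(O_t)\le a_t\le f^*(X_t)\le b_t\le\overline f^*(O_t).\tag{4}$$
The inner inequalities express reliability and the outer ones informativeness. The *lower loss* is
$$(\underline f^*(O_t)-a_t)_++(a_t-f^*(X_t))_+,$$
the *upper loss* is $(f^*(X_t)-b_t)_++(b_t-\overline f^*(O_t))_+$, and the *loss* is their sum.

Let $R_n^{\rm ID}(F,\rho)$ be the expected average loss over $n$ units, maximized over sources and ID processes and then minimized over rules. Define $R_n^{\rm IID}(F,\rho)\le R_n^{\rm ID}(F,\rho)$ likewise. We call $F$ *learnable* if the relevant quantity tends to zero. The loss is convex, so randomized rules bring no gain.

It is enough to construct $a_t$, because $b_t$ is obtained from $1-g$ and $1-F$. Should the two come out in the wrong order, we exchange them. This cannot increase the loss, since the lower loss at a point $z$ minus the upper loss at $z$ is non-decreasing in $z$.

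### 2.4 The Framework Discussed

Assumption (2) is the truthfulness condition of [17]. That paper also requires the IP to ignore the class of the unit to be predicted. Assumption (1) is stronger in that it imposes this on every unit, each being predicted in its turn.

Assumption (3) leaves the IP free to be selective. Complete cases may be a biased sample, the bias may change with $t$, and the sets shown in the other cases are unrestricted. The positive results therefore cover missing values in particular. The negative results use general sets.

Reliability has an operational meaning. By (1), $E(Y_t\mid O_t)=E(f^*(X_t)\mid O_t)$. Jensen's inequality then shows that the expected loss bounds the expected distance from our interval to the prediction of somebody who knows both the source and the IP.

One might try to estimate $f^*$ from the complete cases and update conservatively with the estimate. To see why this fails, let $F$ consist of the indicators of the pairs $\{\star,z\}$, $z\in\mathbb N$. Put half of the mass on $\star$, and spread the rest over a huge random set of integers other than the true $z$. Let the IP often turn $\star$ into $\{\star,z\}$. The estimate then needs to be near one at $z$ and near zero at a fresh integer drawn from $\mu$, but the complete cases cannot tell these apart. The IP can thus steer the infimum towards the very points where an estimate is wrong.

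## 3 Learning with Some Complete Cases

Fix $n\ge3$, $\rho>0$, and $\gamma$ the reciprocal of a positive integer. Let $\Gamma:=\{0,\gamma,2\gamma,\dots,1\}$.

A *packing* of $V\subseteq F$ on a finite set $Z\subseteq\mathcal X$ is a subset of $V$ in which any two members differ by more than $\gamma$ somewhere on $Z$. Let $M_Z(V)$ be the largest size of a packing. Every $f\in V$ is within $\gamma$, on $Z$, of some member of a largest packing. Put
$$H:=\max_{|Z|\le n}\ln M_Z(F),\qquad \Lambda:=\ln n+2H\ln(2n/\gamma).$$
Note that $\Lambda\ge H+\ln n\ge1$.

We first predict a *block* $B=\{2m+1,\dots,2m+T\}$, where $T\le2m$ and $2m+T\le n$. Units $1,\dots,m$ form the *first group*, and units $m+1,\dots,2m$ the *second group*. Throughout,
$$\psi_{f,k}(x):=(f(x)-f^*(x)-k\gamma)_+^2.$$

### 3.1 Plausible Models

Let $I$ index the complete cases of the first group, and take a largest packing of $F$ on their attribute values. For an ordered pair $(u,v)$ of its members, let $\delta_i:=u(X_i)-v(X_i)$ if this exceeds $8\gamma$ in absolute value, and $\delta_i:=0$ otherwise. Let $G$ be the set of $f\in F$ that satisfy, for every such pair,
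$$\sum_{i\in I}\delta_i\,(Y_i-f(X_i))\le\frac14\sum_{i\in I}\delta_i^2+\Lambda.\tag{5}$$

**Lemma 1.** *We have $P(f^*\notin G)\le n^{-2}$, and*
$$E\Big[\mathbf 1\{f^*\in G\}\sup_{f\in G}\mu(\psi_{f,12})\Big]\le\frac{19\Lambda}{\rho m}.$$

*Proof.* Given $(X_i,O_i)_{i\le m}$, the $Y_i$ are independent with means $f^*(X_i)$, by (1). Hoeffding's lemma gives $E\exp[2\delta_i(Y_i-f^*(X_i))]\le\exp(\delta_i^2/2)$. Hence $f^*$ violates (5) for a given pair with probability at most $e^{-2\Lambda}$. There are at most $e^{2H}$ pairs, which proves the first claim.

Suppose $f,f^*\in G$, and choose $u,v$ in the packing within $\gamma$ of $f,f^*$, respectively. Add (5) for $f^*$ and $(u,v)$ to (5) for $f$ and $(v,u)$:
$$\sum_{i\in I}\delta_i\,(f-f^*)(X_i)\le\frac12\sum_{i\in I}\delta_i^2+2\Lambda.$$
If $\delta_i\ne0$, then $(f-f^*)(X_i)$ is within $2\gamma<|\delta_i|/4$ of $\delta_i$. The left side is therefore at least $\frac34\sum\delta_i^2$, and so $\sum\delta_i^2\le8\Lambda$. Since $\psi_{f,10}(X_i)\le\delta_i^2$,
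$$\sum_{i\in I}\psi_{f,10}(X_i)\le8\Lambda.\tag{6}$$

For the analysis only, mark each complete case independently with probability $\rho/p_i(\{X_i\}\mid X_i)$. Let $\xi_i$ indicate that unit $i$ is marked. The pairs $(X_i,\xi_i)$ are IID, with $\xi_i$ independent of $X_i$ and of mean $\rho$. Define
$$D:=\sup_{f\in F}\Big[\rho m\,\mu(\psi_{f,12})-2\sum_{i\le m}\xi_i\psi_{f,10}(X_i)\Big]\ge0.$$

Introduce an independent copy $(X_i',\xi_i')$ of each pair, and a largest packing $S$ of $F$ on the set of all $2m$ attribute values. Wherever $|f-v|\le\gamma$, we have $\psi_{f,12}\le\psi_{v,11}\le\psi_{f,10}$. Thus, by Jensen's inequality,
$$ED\le E\max_{v\in S}\sum_{i\le m}\big[\xi_i'\psi_{v,11}(X_i')-2\xi_i\psi_{v,11}(X_i)\big].$$
Exchange each pair with its copy by an independent fair coin. This changes neither the joint law nor $S$. For $y,z\in[0,1]$ and $\lambda=4/9$,
$$\tfrac12\big(e^{\lambda(y-2z)}+e^{\lambda(z-2y)}\big)\le\exp\Big(-\tfrac\lambda2(y+z)+\tfrac{9\lambda^2}8(y-z)^2\Big)\le1.$$
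So each of the at most $e^H$ sums has exponential moment at most one at $\lambda$, with respect to the coins. It follows that $ED\le9H/4$.

Finally, when $f^*\in G$, (6) gives $\rho m\,\mu(\psi_{f,12})\le D+16\Lambda$ for all $f\in G$. Taking expectations proves the second claim. ∎

### 3.2 Medians of Sets of Models

Each member of $G$ is accurate on average, but their pointwise maximum need not be. We use a kind of median instead.

Let $Z_i$ be the set of attribute values of the complete cases among units $m+1,\dots,m+i$, and write $M_i:=M_{Z_i}$. For non-empty $V\subseteq F$, put $V_{x,s}:=\{f\in V:f(x)\ge s\}$ and
$$u_V(x):=\max\Big\{s\in\Gamma:\ \frac1m\sum_{i=0}^{m-1}\frac{M_i(V_{x,s})}{M_i(V)}>\frac12\Big\}.\tag{7}$$
The value $s=0$ always qualifies. Set $u_\emptyset:=0$, and
$$\Delta(V):=\mu\big((u_V-f^*-13\gamma)_+^2\big).$$

Measuring a set of hypotheses by its richness on sample points follows [7, 16, 4], which count shattered sets. Reference [4] also controls many such sets simultaneously. Packing numbers let us handle real values, and the supermartingale below copes with biased complete cases.

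**Lemma 2.** *Fix $G\subseteq F$ and a non-empty collection $\mathcal V$ of at most $e^\Lambda$ subsets of $G$. With expectation over the second group,*
$$E\max_{V\in\mathcal V}\Delta(V)\le2\sup_{f\in G}\mu(\psi_{f,12})+\frac{8\Lambda}{\rho m}.$$

*Proof.* As $\Delta(\emptyset)=0$, consider a non-empty $V$. Let $S_i$ be a largest packing of $V$ on $Z_i$, and put
$$\sigma_i(x):=\min\{1,\ M_{Z_i\cup\{x\}}(V)/M_i(V)-1\}.$$
Fix $x$ and let $s:=u_V(x)$. Let $\pi_i$ be the fraction of members of $S_i$ with $f(x)\ge s-\gamma$. The remaining members of $S_i$, together with any packing of $V_{x,s}$ on $Z_i$, form a packing of $V$ on $Z_i\cup\{x\}$. Hence
$$M_i(V_{x,s})+(1-\pi_i)M_i(V)\le M_{Z_i\cup\{x\}}(V).$$
Since also $M_i(V_{x,s})\le M_i(V)$, the $i$-th ratio in (7) is at most $\pi_i+\sigma_i(x)$. Therefore
$$1<\frac2m\sum_{i<m}(\pi_i+\sigma_i(x)).$$
Multiply by $(s-f^*(x)-13\gamma)_+^2$. This number is at most one, and at most $\psi_{f,12}(x)$ whenever $f(x)\ge s-\gamma$. Integrating over $x$, and noting that $S_i$ does not depend on $x$, we obtain
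$$\Delta(V)\le2\sup_{f\in G}\mu(\psi_{f,12})+\frac2mA_V,\qquad A_V:=\sum_{i<m}\mu(\sigma_i).\tag{8}$$

Given the earlier units, unit $m+i+1$ is the complete case $x$ with probability at least $\rho\mu(x)$. In that event
$$\frac{M_i(V)}{M_{i+1}(V)}\le\frac1{1+\sigma_i(x)}\le1-\frac{\sigma_i(x)}2,$$
and the ratio never exceeds one. Its conditional expectation is thus at most $\exp(-\rho\mu(\sigma_i)/2)$. Consequently
$$\frac1{M_j(V)}\exp\Big(\frac\rho2\sum_{i<j}\mu(\sigma_i)\Big),\qquad j=0,\dots,m,$$
is a supermartingale starting at one. This gives $E\exp(\rho A_V/2)\le e^H$. Summing over $\mathcal V$ and using Jensen's inequality,
$$E\max_VA_V\le2(H+\Lambda)/\rho\le4\Lambda/\rho.$$
Substitution in (8) concludes the proof. ∎

### 3.3 Following the True Lower Expectation

We now build finitely many advisers, one of which nearly keeps up with $\underline f^*(O_t)$. As in [3], an adviser is specified by the few corrections it makes.

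For a set $J$ of pairs $(t,s)\in B\times(\Gamma\setminus\{0\})$, let
$$V_J:=\{f\in G:\underline f(O_t)\ge s\text{ for all }(t,s)\in J\}.$$
Let $J_t$ consist of the pairs in $J$ with time less than $t$. At time $t$, adviser $J$ proposes
$$e_{J,t}:=\min_{x\in O_t}u_{V_{J_t}}(x).$$
Let $\mathcal J$ be the collection of all $J$ with $|J|\le H/\ln2$. Then $|\mathcal J|\le(1+n/\gamma)^{H/\ln2}\le e^\Lambda$.

**Lemma 3.** *If $f^*\in G$, some $J\in\mathcal J$ satisfies*
$$\sum_{t\in B}(\underline f^*(O_t)-e_{J,t})_+\le\gamma T+\Lambda.$$

*Proof.* Build $J$ in order of time. Let $s_t$ be the largest element of $\Gamma$ not exceeding $\underline f^*(O_t)$, and add $(t,s_t)$ whenever $e_{J,t}<s_t$. The current set $V=V_{J_t}$ always contains $f^*$, so
$$\Psi(V):=\frac1m\sum_{i<m}\ln M_i(V)\in[0,H].$$
When a pair is added, some $x\in O_t$ has $u_V(x)<s_t$, and the new set is contained in $V_{x,s_t}$. By (7) and concavity of the logarithm, $\Psi$ drops by at least $\ln2$. Hence at most $H/\ln2\le\Lambda$ pairs are added. Each of those times contributes at most one to the sum, and every other time at most $\gamma$. ∎

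### 3.4 Combining the Advisers

The classes do not tell us when we have been too cautious. We therefore keep up with all advisers at once, by raising the weight of those whose proposals we have not matched. Related weights are used for discrete predictions in [12, 4].

Fix $\theta>0$ and give each $J\in\mathcal J$ initial weight one. Let $\omega_{J,t}$ be the weights at time $t$, normalized to sum to one. Predict
$$a_t:=\min\Big\{a\in[0,1]:\sum_J\omega_{J,t}(e_{J,t}-a)_+\le\theta\Big\},\tag{9}$$
and then multiply the weight of $J$ by $1+(e_{J,t}-a_t)_+$.

**Lemma 4.** *Every $J\in\mathcal J$ satisfies $\sum_{t\in B}(e_{J,t}-a_t)_+\le2\Lambda+2\theta T$. Moreover, for all $t\in B$ and $y\ge0$,*
$$(a_t-y)_+\le\frac1{4\theta}\sum_J\omega_{J,t}(e_{J,t}-y)_+^2.$$

*Proof.* At each step the total weight grows by a factor of at most $1+\theta$. No weight can therefore exceed $e^{\Lambda+\theta T}$. The first claim follows because $\ln(1+z)\ge z/2$ on $[0,1]$.

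If $a_t>y$, then $a_t>0$, so the constraint in (9) holds with equality. Now average the inequality
$$(e_{J,t}-y)_+^2\ge4(e_{J,t}-a_t)_+(a_t-y)$$
with weights $\omega_{J,t}$. ∎

### 3.5 Derivation of the Bound

**Lemma 5.** *Assume (1) and (2), and assume (3) only for $t\le2m$. With $\theta=2\sqrt{\Lambda/(\rho m)}$, the expected total lower loss of (9) on $B$ is at most*
$$14\gamma T+24\sqrt{\Lambda m/\rho}.$$

*Proof.* The event $f^*\notin G$ contributes at most $T/n^2\le\Lambda$. When $f^*\in G$, Lemmas 3 and 4 give
$$\sum_{t\in B}(\underline f^*(O_t)-a_t)_+\le\gamma T+3\Lambda+2\theta T.$$

For the other term, apply Lemma 4 with $y=f^*(X_t)+13\gamma$. By (2), $e_{J,t}\le u_{V_{J_t}}(X_t)$. The set $G$, the weights $\omega_{J,t}$ and the functions $u_{V_{J_t}}$ depend only on earlier units, so they are independent of $X_t$. Since $J_t\in\mathcal J$,
$$E\big[\mathbf 1\{f^*\in G\}(a_t-f^*(X_t)-13\gamma)_+\big]\le\frac1{4\theta}E\Big[\mathbf 1\{f^*\in G\}\max_{J\in\mathcal J}\Delta(V_J)\Big].$$
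The sets $V_J$ depend only on the first group and on the observations in $B$. By (1), these are independent of the second group. We may thus condition on them and apply Lemma 2. Together with Lemma 1, this bounds the last expectation by $46\Lambda/(\rho m)$.

The total is at most
$$14\gamma T+4\Lambda+T\Big(2\theta+\frac{46\Lambda}{4\theta\rho m}\Big)\le14\gamma T+4\Lambda+20\sqrt{\Lambda m/\rho}.$$
This proves the claim if $\Lambda\le m$. Otherwise the trivial bound $T\le2m$ suffices. ∎

**Theorem 6 (Learning theorem).** *Under (1)–(3) with $\rho>0$, every family $F$ satisfies, for all $n\ge3$ and all $\gamma$ as above,*
$$R_n^{\rm ID}(F,\rho)\le28\gamma+120\sqrt{\frac{\ln n+2H\ln(2n/\gamma)}{\rho n}}.$$
*In particular, if $F$ has pseudo-dimension at most $d$, with $d\ge1$, then $R_n^{\rm ID}(F,\rho)=O(\sqrt{d/(\rho n)}\,\ln n)$, with a universal constant.*

The pseudo-dimension is the VC dimension of the sets $\{(x,s):f(x)\ge s\}$. For deterministic families it equals the VC dimension.

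*Proof.* Predict the first two units arbitrarily. Apply Lemma 5 to the blocks $2m<t\le\min\{4m,n\}$, for $m=1,2,4,\dots$ with $2m<n$. As $\sum\sqrt m\le(1+\sqrt2)\sqrt n$, the expected total lower loss is at most $14\gamma n+60\sqrt{\Lambda n/\rho}$. The same holds for the upper loss.

For the last claim, observe that distinct members of a packing on $Z$ induce distinct subsets $\{(x,s):f(x)\ge s\}$ of $Z\times(\Gamma\setminus\{0\})$. Sauer's lemma gives $H\le d\ln(1+n/\gamma)$. Take $\gamma=1/n$. ∎

Let us comment on the result. The bound in terms of $d$ involves neither the number of attributes, nor the size of the observed sets, nor the variation of the IP over time. Knowledge of $\rho$ enters only through $\theta$. Taking $\theta=2\sqrt{\Lambda/m}$ dispenses with it, at the price of a factor $1/\rho$ in place of $1/\sqrt\rho$.

Lemma 5 also addresses the situation of [17, Sec. 6], in which a classifier is trained under one IP and deployed under another. The rule uses no class from the block, and needs no complete case in it. Its guarantee on the block thus survives an arbitrary change of ID process at deployment, with no further supervision.

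## 4 A Note on the Rate

Deterministic families can be learned from $m$ complete units with error of order $d/m$ [10]. One might then expect a rate near $d/(\rho n)$. This section shows that the square root is necessary, even without noise and with an IID process.

In all the lower bounds we draw the source and the IP at random, and bound the average loss. We use two classes, identified with $Y\in\{0,1\}$, and the IP leaves attribute values of zero mass complete.

**Theorem 7 (Lower bound).** *For every $d\ge1$ there is a deterministic family $F$ of VC dimension at most $2d$ such that, for all $n$ and $\rho\in[0,1]$,*
$$R_n^{\rm IID}(F,\rho)\ge\frac{1-\rho}8\min\Big\{1,\sqrt{\frac d{\rho n}}\Big\}.$$

*Proof.* Consider an array of cells with $d$ rows and infinitely many columns. Cell $j$ contains the points $(j,i)$, $i\in\mathbb N$, and there is one further point $\star$. A member of $F$ selects one cell in each row, and one exceptional point in each selected cell. It equals one at $\star$ and at the non-exceptional points of selected cells, and zero elsewhere.

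Three points of a row can all have value one only if they share a cell. In that case it is impossible for exactly one of them to have value one. So the VC dimension is at most $2d$.

Use the first $K:=\max\{1,\lceil\sqrt{\rho n/d}\,\rceil\}$ columns, and identify $2^k$ of the indices $i$ with the vector space $\mathbb F_2^k$. Draw independent uniform vectors $i_j$ for the $dK$ cells. Obtain $f^*$ by selecting a uniform cell in each row, with exceptional point $(j,i_j)$ in a selected cell $j$. Generate each unit as follows.

- Draw a uniform cell $j$. Independently, let $Y=0$ with probability $1/(2K)$, and $Y=1$ otherwise.
- Set $X=(j,i_j)$ if $Y=0$, and $X=\star$ if $Y=1$.
- With probability $\rho$, show $\{X\}$. Otherwise draw a uniform $r\in\mathbb F_2^k$, put $\beta:=\langle r,i_j\rangle+Y$ modulo two, and show $O=\{\star\}\cup\{(j,i):\langle r,i\rangle=\beta\}$.

Here $Y=f^*(X)$, and the conditional law of $O$ given $X$ is an IID process satisfying (1)–(3).

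The data are independent of which cells were selected. On an incomplete unit, the lower loss is $a_t$ if $Y=0$. It is $1-a_t$ if $Y=1$ and the cell is selected, because then $\underline f^*(O)=1$. Averaged over the selection, it is therefore at least
$$a_t\mathbf 1\{Y=0\}+(1-a_t)\mathbf 1\{Y=1\}/K.\tag{10}$$

Let the rule also see the cell of every unit, and $(r,\beta)$ for every incomplete unit. This can only help it. For an incomplete unit, consider the event that $(j,i_j)$ has not yet appeared as a complete case, and that $r$ lies outside the span of the earlier vectors. Its probability is at least
$$1-\frac{\rho n}{2dK^2}-2^{n-k}\ge\frac12-2^{n-k}.$$
On this event, $i_j$ is conditionally uniform over the solutions of the earlier equations for cell $j$. So $\langle r,i_j\rangle$ is a fair bit, and $\beta$ carries no information about $Y$. The conditional expectation of (10) is then
$$\frac{a_t}{2K}+\frac{1-a_t}K\Big(1-\frac1{2K}\Big)\ge\frac1{2K}.$$
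Letting $k\to\infty$ gives the bound $(1-\rho)/(4K)$. Finally, $K\le2\max\{1,\sqrt{\rho n/d}\}$. ∎

## 5 What Is Gained by Assuming an IID Process?

For $0<\rho\le1/2$, Theorems 6 and 7 show that the IID assumption improves the worst-case rate by at most a logarithm. For $\rho=0$ it changes which families can be learned at all.

Recall that $\mathrm{fat}_\gamma(F)$ is the largest number of points $x_j$, with levels $s_j$, such that for every choice of signs $\epsilon_j$ some $f\in F$ has $\epsilon_j(f(x_j)-s_j)\ge\gamma$ for all $j$. We use the following result of Alon et al. [1]: for universal constants $c,c'>0$,
$$H\le c\,(1+\mathrm{fat}_{c'\gamma}(F))\ln^2(2n/\gamma).\tag{11}$$

In a deterministic family, a *star* of size $s$ consists of points $x_1,\dots,x_s$ and functions $f_0,\dots,f_s$ such that $f_i(x_j)\ne f_0(x_j)$ exactly when $i=j$. The *star number* [9] is the supremum of the sizes of stars.

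**Theorem 8 (Characterization theorem).** *Assume (1)–(3).*

1. *If $\rho>0$, a family $F$ is learnable if and only if $\mathrm{fat}_\gamma(F)<\infty$ for all $\gamma>0$. This holds both for ID and for IID processes.*
2. *If $\rho=0$, a deterministic family is learnable under IID processes if and only if its star number is finite.*
3. *If $\rho=0$, a deterministic family is learnable under ID processes if and only if it is finite.*

*Proof. Part 1.* Sufficiency follows from Theorem 6 and (11), by letting $n\to\infty$ and then $\gamma\to0$.

Necessity is the usual complete-data obstruction (cf. [11]). Suppose $\mathrm{fat}_\gamma(F)=\infty$. Let all units be complete, let $\mu$ be uniform on $N$ shattered points, and choose the signs uniformly. The past carries at most $n$ bits of information about the $N$ independent signs, hence at most $n/N$ bits about an average one. By Pinsker's inequality, the sign at $X_t$ is guessed wrongly with probability $1/2-o(1)$ as $N\to\infty$. If we guess it by comparing $a_t$ with the level, each wrong guess implies a loss of at least $\gamma$. Thus $R_n^{\rm IID}\ge\gamma/2$.

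*Part 2.* Suppose the star number is infinite. Then there are arbitrarily large stars on which $f_0$ is constant. By the symmetry between lower and upper loss, we may take the constant to be one. Use one point of such a star as $\star$, and $2^k$ others as a cell. This is all that the proof of Theorem 7 uses when $d=1$ and $\rho=0$, so $R_n^{\rm IID}\ge1/4$.

Conversely, suppose the star number is $s<\infty$. Define a new problem whose attribute values are the non-empty subsets of $\mathcal X$ and a symbol $\diamond$. Each $f\in F$ induces $\tilde f$, with $\tilde f(o):=\underline f(o)$ and $\tilde f(\diamond):=1$.

The new family has VC dimension at most $s$. Indeed, suppose it shatters $o_1,\dots,o_k$. Choose $f_0$ with $\underline f_0(o_j)=1$ for all $j$, and $f_i$ with $\underline f_i(o_j)=0$ exactly when $j=i$. Points $x_i\in o_i$ with $f_i(x_i)=0$ then form a star.

Set $\tilde X_t:=O_t$ if $Y_t=0$, and $\tilde X_t:=\diamond$ otherwise. These variables are IID because the IP is, and $\tilde f^*(\tilde X_t)=Y_t$. Before $Y_t$ is revealed we have the truthful observation $\{O_t,\diamond\}$, on which the infimum of $\tilde f^*$ is $\underline f^*(O_t)$. The two problems therefore have the same lower loss. Once $Y_t$ is revealed, $\tilde X_t$ is known, so all units preceding a block are complete cases of the new problem. Apply Lemma 5 with $\rho=1$ to each block, and repeat the argument for $1-F$. This gives $R_n^{\rm IID}=O(\sqrt{(s+1)/n}\,\ln n)$.

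*Part 3.* Let $F$ be finite. Discard $f$ as soon as $\underline f(O_t)>Y_t$, and predict the largest $\underline f(O_t)$ among the remaining functions. Since $f^*$ is never discarded, a lower loss occurs only when some function is. Hence $R_n^{\rm ID}\le2|F|/n$.

Let $F$ be infinite. We extract stars or thresholds by a Ramsey argument, as in [13]. Starting from $F_0=F$, choose a point $x_i$ on which the members of $F_i$ disagree. Let $F_{i+1}$ be an infinite part of $F_i$ with a common value at $x_i$, and let $f_i\in F_i$ take the other value. Pass to a subsequence, using Ramsey's theorem and replacing $F$ by $1-F$ if needed, so that
$$f_j(x_i)=1\ \ (j>i),\qquad f_i(x_i)=0,\qquad f_j(x_i)=\alpha\ \ (j<i)$$
for a fixed $\alpha$ and all $i,j\ge0$. If $\alpha=1$, the star number is infinite and Part 2 applies.

If $\alpha=0$, draw $j$ uniformly from $I_1:=\{1,\dots,2^n\}$. Let $f^*=f_j$, and let $\mu$ be uniform on $\{x_0,x_j\}$. Let $I_{t+1}$ be the half of the interval $I_t$ that contains $j$, and let $k_t$ be the last element of the lower half of $I_t$. At time $t$ the IP shows $Q_t:=\{x_0,\dots,x_{k_t}\}$ in two cases:

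- $j\le k_t$ and $X_t=x_j$;
- $j>k_t$ and $X_t=x_0$.

Otherwise it shows $\{x_0,\dots,x_{2^n}\}$. For each $j$, this is a truthful ID process.

The law of the past depends on $j$ only through $I_t$, and $Q_t$ is shown with probability $1/2$ whatever $j$ is. When it is shown,
$$\underline f^*(Q_t)=f^*(X_t)=\mathbf 1\{j>k_t\},$$
which is a fair bit given all that the rule has seen. Thus $R_n^{\rm ID}\ge1/4$. ∎

The three conditions differ on elementary examples. Thresholds on the line form an infinite family of star number two. Intervals have VC dimension two and infinite star number.

## 6 On the Failure of Retraining

Two objections could be raised at this point. The failures at $\rho=0$ might come from asking too much about ambiguous observations. And the example in [17, Sec. 6] uses a single change of IP, which a classifier could repair by retraining. The next result answers both.

**Theorem 9.** *There is a deterministic family of VC dimension at most six with the following property. For every $n$, every $\varepsilon>0$ and every sequential classifier, possibly randomized, there are a source and an ID process (with $\rho=0$) such that $f^*$ is constant on every $O_t$, yet the expected fraction of mistakes is at least $1/2-\varepsilon$.*

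*Proof.* Attribute values are triples $(v,i,c)$, where $v$ is an infinite sequence of non-negative integers, $i$ is a positive integer and $c\in\{0,1\}$. Say that a sequence $w$ *flips* $(v,i,c)$ if $w\ne v$ and $w_\tau=i$ at the first position $\tau$ where they differ. Let $f_w(v,i,c)$ be $1-c$ if $w$ flips the triple, and $c$ otherwise.

To bound the dimension, fix $k$ triples. Given $w$, let $A$ be the set of those whose sequences share the longest prefix with $w$. Any two possible sets $A$ are nested or disjoint, so there are at most $2k-1$ of them. Whether a triple outside $A$ is flipped is determined by $A$, since for this purpose $w$ can be replaced by any sequence occurring in $A$. Inside $A$, either no triple is flipped, or the flipped ones are exactly those with one particular value of $i$. There are thus at most $(2k-1)(k+1)$ patterns. For $k=7$ this is $104<2^7$.

Take a large integer $q$. Draw distinct $w_1,\dots,w_n$ uniformly from $\{1,\dots,q\}$, continue $w$ with zeros, and let $f^*=f_w$. Let $X_t=(w,i,c)$, where $c$ is a fair bit and $i$ is independent and uniform on $\{1,\dots,q\}\setminus\{w_1,\dots,w_n\}$. Then $Y_t=c$. At time $t$, the IP sets $i_c:=i$ and $i_{1-c}:=w_t$, and shows
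$$O_t:=\{(v,i_e,e):\ e\in\{0,1\},\ v\text{ begins with }w_1,\dots,w_{t-1},i_{1-e}\}.$$
For each $w$, this is a truthful ID process. The triples with $e=c$ are not flipped, because $i$ does not occur in $w$. The sequences of those with $e=1-c$ first differ from $w$ at position $t$, and their index is $w_t$, so they are flipped. Hence $f^*=c$ throughout $O_t$.

With probability at least $1-n/(q-n)$, the current $i$ differs from all the earlier ones. Condition on this event, on $w_1,\dots,w_{t-1}$, and on the earlier pairs $(i,c)$. These determine the past data. By symmetry, $(i,w_t)$ is then a uniform ordered pair of distinct unused integers, independent of $c$. So $(i_0,i_1)$, and with it $O_t$, is independent of $c$, and the classifier errs with conditional probability $1/2$. It remains to take $q$ large. ∎

It is the lack of identical distribution that causes this failure. Suppose that the IP is IID and that $f^*$ is constant on each observation. The labellings of $O_1,\dots,O_t$ by functions constant on each set have VC dimension at most that of $F$, say $d$. The one-inclusion predictor [10, 2] then errs at time $t$ with probability at most $d/t$. Alternatively, if the process is ID and $\rho>0$, rounding the prediction of Theorem 6 gives a vanishing error rate.

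## 7 Conclusions

Ignorance of an incompleteness process forces imprecision on somebody who knows the true model. Under Assumptions (1)–(3) with $\rho>0$, having to learn the model adds asymptotically nothing to that imprecision, provided the family is learnable from complete data. The process may remain selective and may change at every unit. When complete cases are not guaranteed, identical distribution becomes a substantial assumption: without it, no infinite deterministic family is learnable.

The guarantees are frequentist averages over units, for a fixed function of the class and a correctly specified family. No coherence with a prior is claimed. Theorem 6 relies on independence between units, and its rule enumerates many advisers and computes packing numbers. Finding efficient versions for the families used in credal classification is the main practical question left open.
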